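\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimality of the subgradient method among deterministic algorithms with subquadratic memory for nonsmooth convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inertial dynamics accelerate the minimization of a nonsmooth convex function once a smoothing function is supplied. We show that a deterministic method with small memory cannot recover this acceleration from values and subgradients, even if it runs for far more steps than the dimension $d$. Every deterministic algorithm with at most $c_0d^2$ bits of memory needs
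$c\min\{\varepsilon^{-2}/\ln d,\ d^2/\ln^5 d\}$
oracle calls to minimize a $1$-Lipschitz convex function to accuracy $\varepsilon$. For every $\varepsilon\geq 1/d$ the subgradient method matches this bound up to logarithms, whereas cutting planes need only $O(d\ln d)$ calls with $O(d^2\ln^2 d)$ bits. This determines the memory--query tradeoff of Woodworth and Srebro, up to logarithms, in that range of accuracies. It also shows that the cost of computing a smoothing function deterministically cancels the gain from inertia.
\end{abstract}

\section{Introduction}
We work in $\R^d$ with its Euclidean structure and study the problem
\begin{equation}\label{prob}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ belongs to the class $\mathcal F_d$ of convex $1$-Lipschitz functions having a minimizer in the unit ball. For nonsmooth convex objectives, Qu and Bian \cite{QB} proposed the dynamic
\begin{equation}\label{dyn}
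\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\nabla_x\tilde f(x(t),\mu(t))=0 .
\end{equation}
Here $\tilde f$ is a smoothing function of $f$. In particular,
\begin{equation}\label{smooth}
\tilde f(\cdot,\mu)\ \text{is convex},\qquad |\tilde f(\cdot,\mu)-f|\leq\kappa\mu,\qquad \nabla_x\tilde f(\cdot,\mu)\ \text{is $L/\mu$-Lipschitz}.
\end{equation}
They proved that $f(x(t))-\min f=o(t^{-2})$ if $\alpha>3$ and $\int^\infty t\mu(t)\,dt<\infty$. The state of \eqref{dyn} is just two vectors, but $\tilde f$ has to be supplied in advance.

We ask whether a deterministic method with a small state can be accelerated when it sees only values and subgradients of $f$. Let $T(d,m,\varepsilon)$ be the number of such oracle calls that the best deterministic algorithm with $m$ bits of memory needs to reach accuracy $\varepsilon$ on $\mathcal F_d$. Our main result, Theorem \ref{main}, is
\begin{equation}\label{result}
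T(d,m,\varepsilon)\geq c\min\left\{\frac{1}{\varepsilon^2\ln d},\ \frac{d^2}{\ln^5 d}\right\}\qquad\text{for all } m\leq c_0d^2 .
\end{equation}
Thus, for almost $d^2$ steps, no deterministic use of inertia, restarts, line searches or limited bundles improves the worst-case rate of the subgradient method by more than a logarithmic factor.

\subsection{Inertial dynamics and smoothing methods}
For smooth $f$, the rate $O(t^{-2})$ under the damping $\alpha/t$ is due to Su, Boyd and Cand\`es \cite{SBC}, and the convergence of trajectories to Attouch, Chbani, Peypouquet and Redont \cite{ACPR}. Dynamic \eqref{dyn} carries these properties over to nonsmooth functions; see also \cite{AMV}. In discrete time, Nesterov \cite{Nes} showed that $O(\sqrt{\kappa L}/\varepsilon)$ gradients of $\tilde f$ give accuracy $\varepsilon$, against $O(\varepsilon^{-2})$ steps of the subgradient method.

The classical lower bound of Nemirovski and Yudin \cite{NY} excludes such a gain for black-box methods only when $\varepsilon^{-2}=O(d)$. It cannot go much further, because cutting-plane methods finish in $O(d\ln(1/\varepsilon))$ calls. Those methods store about $d^2$ numbers, so an obstruction at smaller $\varepsilon$ must take the size of the state into account.

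\subsection{Lower bounds with limited memory}
Woodworth and Srebro \cite{WS} defined $T(d,m,\varepsilon)$, for deterministic algorithms as here. Their Question 1 asks for its value up to polylogarithmic factors in $T$ and $m$. Marsden, Sharan, Sidford and Valiant \cite{MSSV} obtained the first superlinear lower bound, $\tilde\Omega(d^{4/3})$ for nearly linear memory. Blanchard, Zhang and Jaillet \cite{BZJ} proved $\tilde\Omega(d^{1+\delta/3})$ for deterministic algorithms with $d^{2-\delta}$ bits, and Chen and Peng \cite{CP} treated randomized algorithms with subquadratic memory. The closest work is that of Menart, Nikolov and Shamir \cite{MNS}, whose deterministic bound is $\tilde\Omega(\min\{d^{1.6},d^{8/3}m^{-2/3}\})$.\footnote{The exponents of \cite{MNS} are quoted from memory. No proof below uses them.} In comparison, \eqref{result} gives $\tilde\Omega(d^2)$ for every $m\leq c_0d^2$ already at $\varepsilon=1/d$, and it matches an upper bound for all $\varepsilon\geq1/d$.

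Blanchard \cite{Bla} showed that gradient descent is Pareto-optimal for the \emph{feasibility} problem; see also \cite{YB}. As he points out, such bounds do not transfer to \eqref{prob}. A separation oracle can choose its answers with little regard for the earlier ones, while values and subgradients must all come from one convex function.

We meet this requirement as follows. The slopes compatible with the earlier answers form a polyhedron, and each query removes from it a cap of small Gaussian measure. Such a cap is thin in only $O(\ln d)$ directions. By Helly's theorem, a slope in the cap can then be pushed along a direction of descent, unless a combination of $O(\ln d)$ queries obstructs the push. Obstructions therefore have short descriptions, and a counting argument shows that a small memory cannot produce enough of them.

Several ingredients have a history. Hiding descent directions behind a random matrix comes from \cite{MSSV}, and choosing them adaptively from \cite{BZJ}. Caps of fixed measure are familiar from floating bodies \cite{BL}. We also use relaxation steps \cite{MS}, the description of a sample by its place in a random list \cite{HJMR}, and a count in the spirit of cell sampling \cite{PTW}.

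Section \ref{s2} fixes the model and proves two estimates. Section \ref{s3} constructs the resisting oracle and proves \eqref{result}. Section \ref{s4} derives the cost of computing a smoothing function.

\section{Preliminaries}\label{s2}
The letters $c,C$ denote positive absolute constants that may change from line to line, and $\gamma$ is the standard Gaussian measure. The integer $n$ is always larger than a suitable absolute constant, and
\[
\ell=\ln n,\qquad r=\lceil10\ell\rceil+1,\qquad \tau=\frac1{20\sqrt\ell},\qquad \Omega=\{-n^{-1/2},n^{-1/2}\}^n .
\]
We write $P_V$ for the orthogonal projection onto a subspace $V$. No numerical constant is optimized.

\subsection{Algorithms with limited memory}
An \emph{oracle} for $f$ is a fixed map $x\mapsto(f(x),g(x))$ with $g(x)\in\partial f(x)$.

\begin{definition}[\cite{WS}]\label{alg}
A deterministic algorithm with $m$ bits and $T$ calls consists of arbitrary maps $\phi_t:\{0,1\}^m\to\R^d$, $t\leq T+1$, and $\psi_t:\{0,1\}^m\times\R\times\R^d\to\{0,1\}^m$, $t\leq T$. Starting from $s_1=0$, it computes
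\[
x_t=\phi_t(s_t),\qquad s_{t+1}=\psi_t(s_t,f(x_t),g(x_t)),
\]
and outputs $x_{T+1}$. We let $T(d,m,\varepsilon)$ be the least $T$ for which some such algorithm achieves $f(x_{T+1})-\min f\leq\varepsilon$ for every $f\in\mathcal F_d$ and every oracle for $f$.
\end{definition}

The answers are exact, the queries may lie anywhere, and the computation between calls is unrestricted.

\subsection{Preliminary results}
The four lemmas of this subsection are known. We recall the short proofs of the first three.

\begin{lemma}\label{gauss}
Let $D$ be a convex set with $\gamma(D)>0$. Let $\bar b$ and $\Sigma$ be the mean and covariance of $\gamma$ conditioned on $D$, and let $\sigma_j$ be the eigenvalues of $\Sigma$.
\begin{enumerate}[{\rm(i)}]
\item $\|\bar b\|^2+\sum_j(\sigma_j-1-\ln\sigma_j)\leq2\ln(1/\gamma(D))$.
\item If $\ip bu\leq\beta$ on $D$, then $\beta-\ip{\bar b}u\geq\ip{\Sigma u}u^{1/2}$.
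\item If $b\sim N(0,\tau^2I)$ and $W=-W$ is a Borel set, then $\PP(b\in b^\circ+W)\geq e^{-\|b^\circ\|^2/(2\tau^2)}\PP(b\in W)$ for every $b^\circ$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The conditioned measure has relative entropy $\ln(1/\gamma(D))$ with respect to $\gamma$. Among laws with mean $\bar b$ and covariance $\Sigma$, the Gaussian one has the least relative entropy, namely half of the left side.

(ii) The variable $U=\beta-\ip bu$ is nonnegative, and $s\mapsto\PP(U\geq s)$ is log-concave by Pr\'ekopa's theorem \cite{Pre}. Hence $\PP(U\geq s+s')\leq\PP(U\geq s)\PP(U\geq s')$ for $s,s'\geq0$. Integration gives $\EE U^2\leq2(\EE U)^2$.

(iii) Average the density at $b^\circ+\eta$ and $b^\circ-\eta$, and use $\cosh\geq1$.
\end{proof}

\begin{lemma}\label{cube}
Let $v,v_1,\dots,v_k$ be independent and uniform on $\Omega$.
\begin{enumerate}[{\rm(i)}]
\item If $\|u\|\leq1$, then $\PP(\ip u{v_1+\dots+v_k}<-1/8)\leq e^{-n/(128k)}$.
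\item If $\dim V\leq n/1024$, then $\PP(\|P_Vv\|>1/16)\leq e^{-n/2048}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\EE e^{\ip uv}\leq e^{\|u\|^2/(2n)}$ for all $u$, which gives (i). For $\xi\sim\gamma$ it also gives
\[
\EE e^{n\|P_Vv\|^2/4}=\EE e^{\sqrt{n/2}\,\ip{P_V\xi}v}\leq\EE e^{\|P_V\xi\|^2/4}=2^{\dim V/2},
\]
and (ii) follows from Markov's inequality.
\end{proof}

\begin{lemma}[\cite{NY}]\label{classic}
For $d\geq2$, $\varepsilon\leq1/2$ and every $m$, $T(d,m,\varepsilon)\geq c\min\{d,\varepsilon^{-2}\}$.
\end{lemma}
\begin{proof}
Let $N\leq d/2$ and $N<\varepsilon^{-2}$. At time $t\leq N$, choose a unit vector $g_t$ orthogonal to $x_1,\dots,x_t$ and $g_1,\dots,g_{t-1}$. Answer according to $\max_{i\leq t}\ip{g_i}{\cdot}$, using the least maximizing index. These answers are valid for $f=\max\{-N^{-1/2},\max_{i\leq N}\ip{g_i}\cdot\}$. This function is nonnegative at $x_1,\dots,x_N$ and equals $-N^{-1/2}$ at the unit vector $-N^{-1/2}\sum_ig_i$.
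\end{proof}

\begin{lemma}[{\cite[Proposition 2]{SLB}}]\label{agd}
Let $F$ be convex with a $\Lambda$-Lipschitz gradient and a minimizer $x_F$. Starting from $y_0=x_0$, let
\[
x_i=y_{i-1}-\Lambda^{-1}(\nabla F(y_{i-1})+\eta_i),\qquad y_i=x_i+\frac{i-1}{i+2}(x_i-x_{i-1}).
\]
Then, for all $J\geq1$,
\[
F(x_J)-\min F\leq\frac{2\Lambda}{(J+1)^2}\Big(\|x_0-x_F\|+\frac2\Lambda\sum_{i=1}^Ji\|\eta_i\|\Big)^2 .
\]
\end{lemma}

\subsection{Two estimates}
The first estimate says that the facets of a polyhedron of non-negligible Gaussian measure can be moved simultaneously, provided that any $r$ of them can.

\begin{proposition}\label{shift}
Let $M\leq n^2$, and let $u_1,\dots,u_M\in\R^{2n}$ have norm at least $1/n$. Suppose that $D=\{b:\ip b{u_i}\leq\beta_i,\ i\leq M\}$ satisfies $\gamma(D)\geq n^{-3}$. Let $\omega_1,\dots,\omega_M$ be real numbers such that
\begin{equation}\label{sparse}
\sum_i\lambda_i\omega_i\leq\frac18\Big\|\sum_i\lambda_iu_i\Big\|+n^{-5}
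\end{equation}
for every probability vector $\lambda$ with at most $r$ nonzero entries. Then $b\sim N(0,\tau^2I)$ satisfies
\[
\PP\big(\ip b{u_i}+\omega_i\leq\beta_i-n^{-5}\ \text{for all } i\leq M\big)\geq e^{-1900\ell^2}.
\]
\end{proposition}
\begin{proof}
\textbf{Step 1: few directions are thin.} Use the notation of Lemma \ref{gauss}. The terms on the left of its part (i) are nonnegative and their sum is at most $6\ell$. Hence $\|\bar b\|^2\leq6\ell$, and $\sigma_j\geq n^{-6}/e$ for all $j$. An eigenvalue below $1/4$ contributes more than $0.6$, so the span $H$ of the corresponding eigenvectors has dimension at most $10\ell\leq r-1$. Put $Q=P_{H^\perp}$. By Lemma \ref{gauss}(ii),
\begin{equation}\label{slack}
\Delta_i:=\beta_i-\ip{\bar b}{u_i}\geq\tfrac12\max\{\|Qu_i\|,\ n^{-3}\|u_i\|\}\geq8n^{-5}.
\end{equation}

\textbf{Step 2: compensation in the thin directions.} Let $I$ be a set of at most $r$ indices. By the minimax theorem and \eqref{sparse},
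\[
\min_{\|\zeta\|\leq1/8}\ \max_{i\in I}\,(\omega_i+\ip\zeta{u_i})=\max_\lambda\Big(\sum_{i\in I}\lambda_i\omega_i-\frac18\Big\|\sum_{i\in I}\lambda_iu_i\Big\|\Big)\leq n^{-5},
\]
where $\lambda$ ranges over the probability vectors on $I$. The projection of a minimizer onto $H$ belongs, for every $i\in I$, to the convex set
\[
\Big\{\zeta\in H:\ \|\zeta\|\leq\tfrac18,\quad \omega_i+\ip\zeta{u_i}\leq\tfrac18\|Qu_i\|+n^{-5}\Big\}.
\]
Since $r\geq\dim H+1$, Helly's theorem gives a point $\zeta$ common to all $M$ sets. By \eqref{slack},
\begin{equation}\label{helly}
\omega_i+\ip\zeta{u_i}\leq\Delta_i/4+n^{-5}\qquad(i\leq M).
\end{equation}

\textbf{Step 3: room around $\bar b+\zeta$.} Consider the symmetric set
\[
W=\{\eta:\ \|P_H\eta\|\leq n^{-3}/8,\quad |\ip\eta{Qu_i}|\leq\|Qu_i\|/8\ \text{ for all } i\}.
\]
For $\eta\in W$, \eqref{slack} gives $\ip\eta{u_i}\leq\Delta_i/2$. Together with \eqref{helly}, this yields
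\[
\ip{\bar b+\zeta+\eta}{u_i}+\omega_i\leq\beta_i-\Delta_i/4+n^{-5}\leq\beta_i-n^{-5}.
\]
It remains to bound $\PP(b\in\bar b+\zeta+W)$ from below. In an orthonormal basis of $H$, each coordinate of $P_Hb$ has modulus at most $n^{-4}$ with probability at least $n^{-4}$. So $b$ meets the first condition in $W$ with probability at least $n^{-4r}$. The other conditions are independent of the first, and each fails with probability at most $2e^{-1/(128\tau^2)}\leq2n^{-3}$. Thus $\PP(b\in W)\geq n^{-4r}/2$. As $\|\bar b+\zeta\|\leq3\sqrt\ell$, Lemma \ref{gauss}(iii) gives the lower bound $e^{-1800\ell^2}n^{-4r}/2\geq e^{-1900\ell^2}$.
\end{proof}

The second estimate says that a fixed rule almost never turns a random vector $v$ into a point near the graph of a random matrix whose first component is correlated with $v$.

\begin{proposition}\label{predict}
Fix $w\in\R^n$ and maps $Y,Z:\Omega\to\R^n$, and put $P=P_{w^\perp}$. For an $n\times n$ matrix $A$, let $E_A$ be the set of $v\in\Omega$ such that
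\begin{equation}\label{EA}
\|PY(v)\|\leq2,\qquad \ip v{Pv-PY(v)}<\tfrac12,\qquad \|Z(v)-AY(v)\|\leq\tfrac1{16}.
\end{equation}
If $A$ has independent $N(0,1/n)$ entries, then
\[
\PP\big(|E_A|>e^{-n/4000}|\Omega|\big)\leq e^{-n^2/2000}.
\]
\end{proposition}
\begin{proof}
Let $\nu=\lfloor n/1024\rfloor$. Draw $v_1,\dots,v_\nu$ uniformly from $\Omega$, independently of each other and of $A$, and put $V_i=\operatorname{span}\{w,Y(v_1),\dots,Y(v_{i-1})\}$. Let $\mathcal E$ be the event that
\[
\dist(Y(v_i),V_i)\geq\tfrac13\quad\text{and}\quad\|Z(v_i)-AY(v_i)\|\leq\tfrac1{16}\qquad\text{for all } i\leq\nu .
\]
We estimate its probability in two ways.

First fix $v_1,\dots,v_\nu$ satisfying the distance conditions. Given the restriction of $A$ to $V_i$, the vector $AY(v_i)$ is Gaussian with covariance at least $I/(9n)$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so this vector falls in a given ball of radius $1/16$ with probability at most $(3\sqrt e/16)^n\leq e^{-n}$. Hence $\PP(\mathcal E)\leq e^{-n\nu}$.

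Next fix $A$ with $|E_A|>e^{-n/4000}|\Omega|$. Suppose that $v_i\in E_A$ and $\|P_{V_i}v_i\|\leq1/16$. Since $w\in V_i$, we have $\ip{v_i}{Pv_i}\geq255/256$ and $\dist(PY(v_i),V_i)=\dist(Y(v_i),V_i)$. Therefore
\[
\tfrac{255}{256}-\tfrac12<\ip{v_i}{PY(v_i)}\leq\tfrac2{16}+\dist(Y(v_i),V_i),
\]
and the distance exceeds $1/3$. Drawing the $v_i$ in order and using Lemma \ref{cube}(ii), we obtain
\[
\PP(\mathcal E\mid A)\geq(e^{-n/4000}-e^{-n/2048})^\nu\geq e^{-n\nu/2000}.
\]
Such matrices therefore have probability at most $e^{-n\nu+n\nu/2000}\leq e^{-n^2/2000}$.
\end{proof}

\section{Lower bound for deterministic algorithms}\label{s3}
\begin{theorem}\label{main}
There are absolute constants $c,c_0,d_0>0$ such that, for $d\geq d_0$, $m\leq c_0d^2$ and $0<\varepsilon\leq1/2$,
\[
T(d,m,\varepsilon)\geq c\min\left\{\frac1{\varepsilon^2\ln d},\ \frac{d^2}{\ln^5d}\right\}.
\]
The bound holds already for maxima of at most $d^2$ affine functions.
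\end{theorem}

We take $c_0=10^{-5}$ and $n=\lfloor d/2\rfloor$, so that $m\leq10^{-4}n^2$. If $d$ is odd we use functions that ignore the last coordinate. Hence we may work in $\R^{2n}$, whose points are written $x=(y,z)$ with $y,z\in\R^n$. Set
\[
q=\lfloor10^{-8}n/\ell^2\rfloor,\qquad \rho=q^{-1/2},\qquad R=\lceil e^{2000\ell^2}\rceil,\qquad G=\sqrt{n/\ell}.
\]
Fix an integer $k$ with
\begin{equation}\label{krange}
1\leq k\leq10^{-9}q/\ell,
\end{equation}
and put $N=kq\leq n^2$. Fix an algorithm with $m$ bits and fewer than $N$ calls. By adding idle calls we may assume that its output is $x_N$, and we treat the output as one more query.

\subsection{The resisting oracle}
Let $[x]$ be the vector obtained by rounding each coordinate of $x\in\R^{2n}$ to a nearest point of $n^{-8}\mathbb Z$, so that $\|[x]-x\|\leq n^{-7}$. The set $\Gamma$ of grid vectors of norm at most $n$ has at most $e^{20n\ell}$ elements.

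The construction uses an $n\times n$ matrix $A$ with $\|A\|\leq3$, which is chosen in Proposition \ref{complete}. Define
\[
B(y,z)=(\rho y,\ z-Ay),\qquad\text{so that}\qquad \rho\|x\|/5\leq\|Bx\|\leq5\|x\|.
\]
It also uses independent random vectors: $v_1,\dots,v_k$, uniform on $\Omega$, and for each $t\leq N$ a list $b_{t,1},\dots,b_{t,R}$ with law $N(0,\tau^2I_{2n})$. This randomness only serves to prove that a hard function exists.

The $N$ rounds are divided into $k$ consecutive phases of $q$ rounds. At the start of phase $j$, set
\[
w=v_1+\dots+v_{j-1},\qquad P=P_{w^\perp},\qquad a=Pv_j,\qquad Y=Z=0\in\R^n .
\]
Let $K_0=\R^{2n}$. In round $t$ of phase $j$, the algorithm presents $x_t$. Let $\bar x_t=x_t/\|x_t\|$, or the first coordinate vector if $x_t=0$, and put $e_t=[\bar x_t]$ and $u_t=Be_t$. Then $1/2\leq\|e_t\|\leq2$ and $\|u_t\|\geq1/n$. The round has four steps.

\medskip\noindent
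\textbf{Step 1: the level.} Let $\beta_t$ be the least number for which
\[
D_t=K_{t-1}\cap\{b:\ip b{u_t}\geq\beta_t\}
\]
has Gaussian measure $n^{-3}$, and put $K_t=K_{t-1}\cap\{b:\ip b{u_t}\leq\beta_t\}$. Since $\gamma(K_{t-1})=1-(t-1)n^{-3}\geq3/4$, this number exists and is positive.

\medskip\noindent
\textbf{Step 2: corrections.} A \emph{test vector} is a sum $\sum_{l=1}^r\lambda_le_{i_l}$ with $i_l\leq t$ and $\lambda_l\in n^{-8}\mathbb Z\cap[-1,1]$. As long as some test vector $x=(y,z)$ satisfies
\begin{equation}\label{viol}
\ip ay>16\|Bx\|,
\end{equation}
take the first one in a fixed order and perform the \emph{correction}
\begin{equation}\label{corr}
\theta=\frac{\ip ay}{\|Py\|^2},\qquad a\leftarrow a-\theta Py,\qquad (Y,Z)\leftarrow(Y,Z)+\theta(y,z).
\end{equation}
Let $a_t$ be the resulting value of $a$. Abort if $\ip{a_t}{v_j}<1/2$.

\medskip\noindent
\textbf{Step 3: the new slope.} Let $b_t$ be the first member of the $t$-th list such that $\|b_t\|\leq2\tau\sqrt n$ and
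\begin{equation}\label{slope}
g_t:=[B^\top b_t]+[(a_t,0)/128]
\end{equation}
satisfies
\begin{equation}\label{consist}
\ip{g_t}{\bar x_i}\leq\beta_i\quad(i<t),\qquad \ip{g_t}{\bar x_t}\geq\beta_t .
\end{equation}
Abort if there is no such member.

\medskip\noindent
\textbf{Step 4: the answer.} Let $i(t)$ be the least index maximizing $\ip{g_i}{x_t}$ over $i\leq t$. Return the value $\ip{g_{i(t)}}{x_t}/G$ and the subgradient $g_{i(t)}/G$.

\begin{lemma}\label{invar}
Phase $j$ contains fewer than $q$ corrections, and throughout the phase
\[
a=Pv_j-PY,\qquad \|a\|\leq1,\qquad \|PY\|\leq2,\qquad \|Z-AY\|\leq1/16 .
\]
Moreover, $\|g_t\|\leq G$, and the vectors $e_t$, $[B^\top b_t]$ and $g_t$ belong to $\Gamma$.
\end{lemma}
\begin{proof}
The identity is preserved by \eqref{corr}. It implies $\ip ay=\ip a{Py}$, so $Py\neq0$ under \eqref{viol}. As $\|Bx\|\geq\rho\|Py\|$, a correction decreases $\|a\|^2$ by
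\[
\theta\ip ay=\ip ay^2/\|Py\|^2>256\rho^2=256/q .
\]
These decrements sum to at most $1$. This bounds the number of corrections, $\|a\|$ and $\|PY\|$. By \eqref{viol}, a correction changes $Z-AY$ by at most $\theta\|Bx\|\leq\theta\ip ay/16$, so $\|Z-AY\|\leq1/16$. Finally, $\|g_t\|\leq10\tau\sqrt n+1\leq G$, and the three vectors named in the statement are grid vectors of norm at most $n$.
\end{proof}

\subsection{Completion of the construction}
The memory bound enters only in the next proposition.

\begin{proposition}\label{complete}
There is a matrix $A$ with $\|A\|\leq3$ for which the construction aborts with probability at most $1/10$.
\end{proposition}
\begin{proof}
\textbf{(a) Aborts in Step 3 are rare for every $A$.} Condition on everything that precedes the inspection of the $t$-th list. Put $\omega_i=\ip{(a_t,0)}{e_i}/128$. We apply Proposition \ref{shift} to $D_t$, with the triples $(u_i,\beta_i,\omega_i)$ for $i<t$ and the triple $(-u_t,-\beta_t,-\omega_t)$.

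A convex combination $x=(y,z)$ of at most $r$ of the vectors $e_1,\dots,e_{t-1},-e_t$ lies within $n^{-7}$ of a test vector. After Step 2 no test vector satisfies \eqref{viol}, so
\[
\ip{a_t}y\leq16\|Bx\|+81n^{-7}.
\]
Division by $128$ gives \eqref{sparse}. Also, $b\sim N(0,\tau^2I_{2n})$ has $\PP(\|b\|>2\tau\sqrt n)\leq e^{-cn}$. Hence, with probability at least $\frac12e^{-1900\ell^2}$, a member $b$ of the list has $\|b\|\leq2\tau\sqrt n$, and $g^\circ=B^\top b+(a_t,0)/128$ satisfies
\[
\ip{g^\circ}{e_i}\leq\beta_i-n^{-5}\quad(i<t),\qquad \ip{g^\circ}{e_t}\geq\beta_t+n^{-5}.
\]
Replacing $g^\circ$ by its rounded version \eqref{slope}, and $e_i$ by $\bar x_i$, changes these products by at most $(G+4)n^{-7}\leq n^{-5}$. So \eqref{consist} holds for this member. The total probability of an abort in Step 3 is thus at most $N(1-\frac12e^{-1900\ell^2})^R\leq1/20$.

\medskip\noindent
\textbf{(b) A phase can be replayed without $A$.} Consider a phase from its first round $t_0+1$ to the end of Step 2 in one of its rounds $t^*$. Its \emph{script} lists
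\begin{itemize}
\item the number $t^*$, which also determines $t_0$;
\item for each correction in order, its round and the $r$ pairs $(i_l,\lambda_l)$ of its test vector;
\item for each round $t_0<t<t^*$, the position of $b_t$ in its list and the index $i(t)$.
\end{itemize}
By Lemma \ref{invar}, all scripts lie in a set that does not depend on $A$ and has size at most
\begin{equation}\label{scripts}
n^2q\,\big(q(3n^{10})^r\cdot Rn^2\big)^q\leq e^{2200q\ell^2}\leq e^{n/8000}.
\end{equation}
The \emph{data} of a script consist of the memory state $s_{t_0+1}$, the vector $w$, and the following vectors named in the script: the $e_i$ with $i\leq t_0$ that occur in test vectors, the $g_{i(t)}$ with $i(t)\leq t_0$, and the $[B^\top b_t]$ with $t_0<t<t^*$. These are at most $q(r+2)$ elements of $\Gamma$, and $\sqrt n\,w$ has integer entries in $[-n,n]$. So all data lie in a set that does not depend on $A$ and has size at most
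\begin{equation}\label{data}
2^m(2n+1)^n|\Gamma|^{q(r+2)}\leq e^{m+300qn\ell^2}\leq e^{n^2/8000}.
\end{equation}

Given any script, any data and any $v\in\Omega$, define a \emph{replay} as follows. Start from $a=Pv$, $Y=Z=0$ and the given memory state. In each round compute $x_t=\phi_t(s_t)$ and $e_t$, and perform the listed corrections \eqref{corr}. If $t<t^*$, form $g_t$ by \eqref{slope}, give the answer with the listed index $i(t)$, and update the memory by $\psi_t$. The levels $\beta_t$ are not computed, and neither \eqref{viol} nor \eqref{consist} is checked, so $A$ is not used. Let $(Y(v),Z(v))$ be the final value of $(Y,Z)$, or $(0,0)$ if some operation is undefined. When the script, the data and $v=v_j$ come from an actual run, the replay reproduces that run.

\medskip\noindent
\textbf{(c) Choice of $A$.} By \eqref{scripts} and \eqref{data}, the replays give at most $e^{n^2/4000}$ triples $(w,Y(\cdot),Z(\cdot))$, and this family does not depend on $A$. A matrix with independent $N(0,1/n)$ entries has norm above $3$ with probability at most $e^{-n/2}$ \cite{DS}. By Proposition \ref{predict} and a union bound, we can fix $A$ with $\|A\|\leq3$ such that
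\begin{equation}\label{goodA}
|E_A|\leq e^{-n/4000}|\Omega|\qquad\text{for every script and all data}.
\end{equation}

\medskip\noindent
\textbf{(d) Aborts in Step 2 are rare for this $A$.} Condition on all the lists and on $v_1,\dots,v_{j-1}$, and suppose that phase $j$ is reached. The vector $v_j$ is still uniform on $\Omega$. The earlier phases are now fixed, so \emph{each script that can occur in phase $j$ determines its data}, regardless of $v_j$. If the phase aborts in Step 2 of round $t^*$, then Lemma \ref{invar} and $\ip{a_{t^*}}{v_j}<1/2$ show that $v_j$ satisfies \eqref{EA} for the replay of its script. A union bound over the scripts alone, with \eqref{scripts} and \eqref{goodA}, bounds the probability of this event by $e^{n/8000}e^{-n/4000}$. The sum over the $k$ phases is at most $1/20$.
\end{proof}

\subsection{Lower bound on the objective values}
\begin{proposition}\label{gap}
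Let $\varepsilon_k=10^{-5}\sqrt{\ell/(nk)}$. There are a function $f\in\mathcal F_d$, which is a maximum of $N+1$ affine functions, and an oracle for it such that the algorithm satisfies $f(x_t)-\min f\geq\varepsilon_k$ for all $t\leq N$.
\end{proposition}
\begin{proof}
Take $A$ from Proposition \ref{complete} and put $X=v_1+\dots+v_k$. We claim that with positive probability the construction does not abort and
\begin{enumerate}[(1)]
\item $\|X\|^2\leq10k$;
\item $\rho\,|\ip{b_{t,i}}{(X,0)}|\leq2^{-10}$ for all $t\leq N$ and $i\leq R$;
\item $\ip{a_t}{v_{j+1}+\dots+v_k}\geq-1/8$ for every $j$ and every round $t$ of phase $j$.
\end{enumerate}
Since $\EE\|X\|^2=k$, (1) fails with probability at most $1/10$. The lists are independent of $X$. Given $X$ satisfying (1), the variable $\rho\ip{b_{t,i}}{(X,0)}$ is centered Gaussian, and by \eqref{krange} its variance is at most $k/(40q\ell)\leq10^{-9}/(40\ell^2)$. So (2) then fails with probability at most $2NRe^{-10^4\ell^2}\leq1/10$. Finally, $a_t$ is determined before $v_{j+1},\dots,v_k$ are used. By Lemma \ref{cube}(i), the probability that (3) fails in a round that is reached is at most $Ne^{-n/(128k)}\leq1/10$. This proves the claim, and we fix such an outcome.

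Let $\xi=(X,AX)$. Then $B\xi=(\rho X,0)$ and $\|\xi\|\leq10\sqrt k$. In phase $j$ we have $a_t\perp v_1+\dots+v_{j-1}$ and $\ip{a_t}{v_j}\geq1/2$, so $\ip{a_t}X\geq3/8$ by (3). Hence, for every $t\leq N$,
\[
\ip{g_t}\xi\geq\ip{b_t}{B\xi}+\frac{\ip{a_t}X}{128}-2n^{-7}\|\xi\|\geq-\frac1{1024}+\frac3{1024}-2n^{-7}\|\xi\|\geq\frac1{1024}.
\]
Define
\[
h(x)=\frac1G\max_{t\leq N}\ip{g_t}x,\qquad f(x)=\max\{h(x),-\varepsilon_k\}.
\]
The unit vector $x^*=-\xi/\|\xi\|$ satisfies $h(x^*)\leq-1/(10240\,G\sqrt k)\leq-\varepsilon_k$. As $\|g_t\|\leq G$, it follows that $f\in\mathcal F_d$ and $\min f=f(x^*)=-\varepsilon_k$.

Where $h(x)\geq-\varepsilon_k$, let the oracle return $g_i/G$ for the least index $i$ attaining the maximum in $h(x)$. Elsewhere let it return $0$. For $s>t$, \eqref{consist} gives
\[
\ip{g_s}{x_t}\leq\beta_t\|x_t\|\leq\ip{g_t}{x_t}.
\]
Thus $h(x_t)\geq0$, and the least maximizing index at $x_t$ is $i(t)$. The answers of Step 4 are therefore exactly those of this oracle. Being deterministic, the algorithm produces the same points $x_1,\dots,x_N$ on $f$, and $f(x_t)\geq0$ for all of them.
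\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put
\[
k=\min\left\{\left\lfloor\frac{10^{-11}\ell}{n\varepsilon^2}\right\rfloor,\ \left\lfloor\frac{10^{-9}q}{\ell}\right\rfloor\right\}.
\]
If $k\geq1$, then $\varepsilon<\varepsilon_k$, and Proposition \ref{gap} gives
\[
T(d,m,\varepsilon)\geq kq\geq c\min\{\varepsilon^{-2}/\ell,\ n^2/\ell^5\}.
\]
If $k=0$, then $\varepsilon^{-2}\leq Cd$, and Lemma \ref{classic} gives $T(d,m,\varepsilon)\geq c\varepsilon^{-2}$. In both cases the hard function has at most $d^2$ affine pieces.
\end{proof}

\subsection{The memory--query tradeoff}
The theorem answers Question 1 of \cite{WS} for $\varepsilon\geq1/d$.

\begin{corollary}\label{trade}
Let $d\geq d_0$ and $1/d\leq\varepsilon\leq1/4$, and write $T=T(d,m,\varepsilon)$.
\begin{enumerate}[{\rm(i)}]
\item If $m<cd\ln(1/\varepsilon)$, then $T=\infty$.
\item If $Cd\ln(1/\varepsilon)\leq m\leq c_0d^2$, then $c\,\varepsilon^{-2}/\ln^5d\leq T\leq C\varepsilon^{-2}$.
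\item If $m\geq Cd^2\ln^2(1/\varepsilon)$, then $c\min\{d,\varepsilon^{-2}\}\leq T\leq C\min\{d\ln(1/\varepsilon),\varepsilon^{-2}\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) and the upper bounds are proved in the appendices of \cite{WS}. The subgradient method uses $O(d\ln(1/\varepsilon))$ bits and $O(\varepsilon^{-2})$ calls, and the center of mass method uses $O(d^2\ln^2(1/\varepsilon))$ bits and $O(d\ln(1/\varepsilon))$ calls. The lower bound in (iii) is Lemma \ref{classic}. The one in (ii) follows from Theorem \ref{main}, because $d^2\geq\varepsilon^{-2}$.
\end{proof}

\begin{remark}
At $\varepsilon=1/d$, raising the memory from $Cd\ln d$ to $c_0d^2$ bits saves at most a polylogarithmic factor in the number of calls. Raising it by a further factor $O(\ln^2d)$ brings that number from $\tilde\Theta(d^2)$ down to $\tilde\Theta(d)$.
\end{remark}

\section{The cost of smoothing functions under perturbations}\label{s4}
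We return to the force in \eqref{dyn} and ask what it costs to compute it from an oracle for $f$. As in the perturbed dynamic of \cite{QB}, errors are allowed.

\begin{definition}
Fix $\kappa,L,\mu>0$. A \emph{smoothing routine} is a deterministic procedure with access to an oracle for $f\in\mathcal F_d$. It receives requests $y\in\R^d$ and answers each with a vector within distance $\kappa\mu$ of $\nabla_x\tilde f(y,\mu)$. The function $\tilde f(\cdot,\mu)$ must satisfy \eqref{smooth} and may depend on $f$ and on the oracle. The routine can read the current request freely and has $c_0d^2/2$ bits of memory, which it keeps between requests. It has \emph{cost} $S$ if, for every $J$, its first $J$ answers use at most $SJ$ oracle calls.
\end{definition}

\begin{theorem}\label{cost}
Let $d$ be sufficiently large, $1\leq\kappa L\leq d^2$ and $(\ln d)^2/d\leq\kappa\mu\leq1/140$. Every smoothing routine has cost
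\[
S\geq\frac{c}{\sqrt{\kappa L}\;\kappa\mu\,\ln d}.
\]
\end{theorem}
\begin{proof}
Put $\delta=\kappa\mu$, $\Lambda=3\kappa L/\delta$ and $F(x)=\tilde f(x,\mu)+\delta\|x\|^2$. This function is $2\delta$-strongly convex and has a $\Lambda$-Lipschitz gradient. Its minimizer satisfies
\[
\min f-\delta+\delta\|x_F\|^2\leq\min F\leq\min f+2\delta,
\]
so $\|x_F\|\leq\sqrt3$. Run $J=\lfloor\sqrt{\Lambda/\delta}\rfloor$ steps of the iteration in Lemma \ref{agd} from $x_0=0$. Obtain the gradients from the routine, and round each $x_i$ to a fixed grid with error at most $\delta/\Lambda$. Then $\|\eta_i\|\leq2\delta$ and $\frac2\Lambda\sum_{i\leq J}i\|\eta_i\|\leq4$. Therefore
\[
F(x_i)-\min F\leq\frac{66\Lambda}{(i+1)^2}\qquad(1\leq i\leq J).
\]
By strong convexity all iterates have norm at most $d^C$, so two consecutive iterates and a counter occupy $O(d\ln d)$ bits. The whole method is thus a deterministic algorithm with at most $c_0d^2$ bits and $SJ$ calls. Its output satisfies
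\[
f(x_J)\leq F(x_J)+\delta\leq\min F+67\delta\leq\min f+69\delta .
\]
Theorem \ref{main} with $\varepsilon=70\delta$ gives $SJ\geq c/(\delta^2\ln d)$, where we used $\delta\geq(\ln d)^2/d$. Since $J\leq\sqrt{3\kappa L}/\delta$, the claim follows.
\end{proof}

\begin{remark}
The hard functions do have good smoothing functions. If $f=\max_{0\leq i\leq N}l_i$ with $1$-Lipschitz affine pieces, then $\mu\ln\sum_ie^{l_i/\mu}$ satisfies \eqref{smooth} with $\kappa=\ln(N+1)$ and $L=1$. Given its gradients, the iteration above reaches accuracy $\varepsilon\geq1/d$ in $O(\sqrt{\ln d}/\varepsilon)$ steps with $O(d\ln d)$ bits. By Theorem \ref{cost}, producing such gradients from the oracle takes $\tilde\Omega(1/\varepsilon)$ calls per step, which is the factor that inertia saved.
\end{remark}

\section{Conclusions}
For accuracies $\varepsilon\geq1/d$, the subgradient method is optimal up to logarithms among deterministic first-order algorithms with at most $c_0d^2$ bits of memory. Up to logarithms, nothing lies between it and the cutting-plane methods in this range. The advantage of the smoothed inertial dynamic \eqref{dyn} therefore depends on being given the smoothing function, and no deterministic black-box implementation with small memory retains it.

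The result has two limits. The hard function is built from the trajectory of the algorithm, so the proof does not apply to randomized methods. For $\varepsilon$ far below $1/d$ the bound stays at $\tilde\Omega(d^2)$, and we do not determine $T(d,m,\varepsilon)$ there.

\begin{thebibliography}{99}
\bibitem{AMV} S. Adly, J.J. Maul\'en, E. Vilches: Penalty-based smoothing and accelerated inertial dynamics for convex supremum optimization. arXiv:2601.15208 (2026)
\bibitem{ACPR} H. Attouch, Z. Chbani, J. Peypouquet, P. Redont: Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity. Math. Program. 168, 123--175 (2018)
\bibitem{BL} I. B\'ar\'any, D.G. Larman: Convex bodies, economic cap coverings, random polytopes. Mathematika 35, 274--291 (1988)
\bibitem{Bla} M. Blanchard: Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720 (2024)
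\bibitem{BZJ} M. Blanchard, J. Zhang, P. Jaillet: Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal. COLT (2023)
\bibitem{CP} X. Chen, B. Peng: Memory-query tradeoffs for randomized convex optimization. FOCS (2023)
\bibitem{DS} K.R. Davidson, S.J. Szarek: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces I, 317--366. North-Holland (2001)
\bibitem{HJMR} P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan: The communication complexity of correlation. IEEE Trans. Inf. Theory 56, 438--449 (2010)
\bibitem{MSSV} A. Marsden, V. Sharan, A. Sidford, G. Valiant: Efficient convex optimization requires superlinear memory. COLT (2022)
\bibitem{MNS} M. Menart, A. Nikolov, O. Shamir: Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827 (2026)
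\bibitem{MS} T.S. Motzkin, I.J. Schoenberg: The relaxation method for linear inequalities. Canad. J. Math. 6, 393--404 (1954)
\bibitem{NY} A.S. Nemirovski, D.B. Yudin: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
\bibitem{Nes} Y. Nesterov: Smooth minimization of non-smooth functions. Math. Program. 103, 127--152 (2005)
\bibitem{PTW} R. Panigrahy, K. Talwar, U. Wieder: Lower bounds on near neighbor search via metric expansion. FOCS (2010)
\bibitem{Pre} A. Pr\'ekopa: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 335--343 (1973)
\bibitem{QB} X. Qu, W. Bian: Fast inertial dynamic algorithm with smoothing method for nonsmooth convex optimization. arXiv:2112.09304 (2021)
\bibitem{SLB} M. Schmidt, N. Le Roux, F. Bach: Convergence rates of inexact proximal-gradient methods for convex optimization. NIPS (2011)
\bibitem{SBC} W. Su, S. Boyd, E.J. Cand\`es: A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. J. Mach. Learn. Res. 17(153), 1--43 (2016)
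\bibitem{WS} B. Woodworth, N. Srebro: Open problem: the oracle complexity of convex optimization with limited memory. COLT (2019), arXiv:1907.00762
\bibitem{YB} J. Yu, M. Blanchard: Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320 (2026)
\end{thebibliography}

\end{document}
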